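# How Many Errors Can Embroid Correct? The Exact Correction Radius of Neighborhood Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Embroid (Guha et al., 2023) repairs a language model's predictions without labels. Each of $N$ embeddings casts a vote based on the predictions at a sample's nearest neighbors, and a label model merges the votes. Its analysis treats the model's mistakes as independent. We ask how large an error rate such a method is guaranteed to reduce when the mistakes may be placed anywhere. We answer this exactly for embeddings of fixed dimension whose neighborhoods are large, local, and nearly disjoint across embeddings. The critical error rate is $0$ for one or two embeddings, $(\sqrt2-1)/2\approx20.7\%$ for three, and $\frac12-\frac{1+o(1)}{\sqrt{2\pi N}}$ for many. We show that (1) above this rate, every such family of embeddings admits predictions that no label model improves, even one fitted to the true labels; (2) below it, suitable embeddings and a majority vote improve all predictions, by an amount we compute exactly; and (3) the barrier can be passed by not rounding each neighborhood to a vote.

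## 1 Introduction

A prompted language model (LM) can label a dataset cheaply, but finding its mistakes usually takes labeled data. Guha et al. [1] propose *prompt-patching*, in which the predictions are corrected using the unlabeled data alone. Their method, Embroid, polls each sample's neighbors under two or three embeddings. They also ask that a patching method rarely make predictions worse.

Their theory assumes that the predictions at neighboring samples are independent given the label. An LM, however, may misread a whole family of similar inputs, and then the neighbors confirm the mistake. A second embedding may break the family up. But the errors may be coherent in the second embedding too, and in a third. *How many errors does it take to look consistent in all the embeddings at once?*

We call the critical error rate the *correction radius* and compute it for every $N$. With three embeddings, a prompt that is 80% accurate can be improved wherever its errors lie, provided the embeddings are good enough. At 79% accuracy no such guarantee exists, for any embeddings in our regime and any weighting of the votes. This limit requires neither smoothness nor independence of the embeddings.

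Our contributions are: (1) a barrier that holds for all such embeddings and all label models; (2) a matching guarantee, including the full minimax error curve for three embeddings; and (3) an account of the worst-case cost of two design choices in Embroid, its label model and its one-bit votes.

## 2 Related work

**Weak supervision and noisy neighbors.** The guarantees for Embroid [1] and its predecessors [2, 3] rest on graphical models of the errors. Analyses of nearest neighbors under label noise use one metric and restrict the noise, through local rates or the spacing of corrupted points [4, 5]. We constrain only the number of errors in each class.

**Pseudolabel correction.** Wei et al. [6] and Lang et al. [7] allow deterministic teacher errors and give sufficient expansion conditions for a student to correct them. He and Huang [8] find the minimax squared-loss correction of a given teacher under one Laplacian constraint. These works do not give a critical error rate, or a limit that holds across representations.

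**Codes on graphs.** Embeddings made of tight clusters define a code on an $N$-partite hypergraph, with repetition codes as components. This is the closest mathematical setting. Our mixing condition is a version of the homogeneity of Bilu and Hoory [9]. For even $N\ge4$ and repetition components, they prove that a message-passing majority decoder corrects an error fraction $\binom{N-1}{N/2}^{-2/N}2^{-(N+2)/N}$ (see [10, eq. (11)]). This is $0.204$ at $N=4$ and tends to $1/8$. For a simpler decoder we obtain $0.278$ and the limit $1/2$, with a matching converse. Our converse concerns one round of votes, as in Embroid. It does not constrain methods that feed one view's output into another, such as co-training [11] or Zémor's decoder [12].

**Independent opinions.** Independent signals cannot all be very informative about one event [13, 14]. Our inequality (4) and the variance bound used for Proposition 6.2 are constraints of this known type. Our other tools are Hoeffding's comparison theorems [15] and the sphere separators of Miller et al. [17].

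## 3 Problem setup and background

**Problem setup.** A dataset $\mathcal D$ has $n$ samples with labels $y(x)\in\{\pm1\}$, half in each class. A prompt supplies arbitrary predictions $\lambda:\mathcal D\to\{\pm1\}$. Its *class errors* are its error rates on the two classes.

There are $N$ embeddings $E_j:\mathcal D\to\mathbb R^d$, each with distinct pairwise distances. Let $\mathrm{NN}_j(x)$ be the $k$ samples closest to $x$ under $E_j$, counting $x$ itself. The *overlap* of the embeddings is

$$\omega=\max_{i\ne j}\ \frac1n\sum_x\ \max_{x'}\frac{|\mathrm{NN}_j(x)\cap \mathrm{NN}_i(x')|}{k},$$

with $\omega=0$ if $N=1$. We consider sequences of instances with $N$ and $d$ fixed. A sequence is *admissible* if

$$k\to\infty,\qquad k/n\to0,\qquad\omega\to0.$$

The last condition says that different embeddings retrieve different neighbors. It allows them to be strongly correlated at coarser scales.

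**Embroid background.** With the threshold recommended in [1], the votes are

$$\bar\lambda_j(x)=\frac1k\sum_{x'\in \mathrm{NN}_j(x)}\lambda(x'),\qquad \tau=\frac1n\sum_x\lambda(x),\qquad s_j(x)=\operatorname{sign}\big(\bar\lambda_j(x)-\tau\big),\tag{1}$$

where $\operatorname{sign}0=0$. A *label model* is any odd function $A:\{-1,0,1\}^{N+1}\to[-1,1]$. At $x$ it outputs a random label with mean $A(\lambda(x),s_1(x),\dots,s_N(x))$. Its *error* is the expected fraction of wrong outputs.

Oddness says that the two classes are treated alike. Embroid on balanced data is the case $A=\tanh(\theta\lambda+\sum_j\alpha_js_j)$, with weights fitted by the triplet method [2]. In our lower bound, $A$ may be chosen after seeing both $\lambda$ and $y$.

## 4 Vote-only Embroid

The rule that attains the radius uses the prompt only through the votes.

> **Algorithm 1 (vote-only Embroid).** Compute $s_1,\dots,s_N$ by (1). At each $x$, output the sign of $\sum_js_j(x)$, breaking ties by independent fair coins.

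Let $m(s)$ be $0$, $\frac12$ or $1$ according as $s$ is less than, equal to or greater than $N/2$. Let $b_1,\dots,b_N$ be independent Bernoulli$(p)$ variables, thought of as indicators of wrong votes, and let $S=\sum_jb_j$. Define

$$F(p)=\mathbb E\,m(S),\qquad H(p)=\mathbb E\,m(1+b_2+\dots+b_N).$$

To see where the radius comes from, mark a fraction $p$ of the regions of each embedding. Let the prompt be wrong on the samples that are marked in most embeddings. Its error rate is $F(p)$ overall and $H(p)$ inside a marked region. If $H(p)>\frac12$, the marked regions vote wrongly, and the votes reproduce the prompt. This suggests the definitions

$$p_N=\min\{p\in[0,1]:H(p)\ge\tfrac12\},\qquad \varepsilon_N^*=F(p_N).\tag{2}$$

For smaller error rates we also need

$$c(p)=\max_{t\in\{1,\dots,N\}}\frac{Np/2-\mathbb E(S-t)_+}{t},\qquad R_N(\varepsilon)=F\big(c^{-1}(\varepsilon)\big).\tag{3}$$

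Here $c(p)$ will turn out to be the least error rate that corrupts a fraction $p$ of the votes of independent embeddings.

## 5 Theoretical analysis

We first record the behavior of these quantities. All proofs are in Appendix C.

**Proposition 5.1.** *We have $\varepsilon_1^*=\varepsilon_2^*=0$. For $N\ge3$, we have $0<p_N\le\frac{N-1}{2N}$, the function $c$ is continuous and strictly increasing, and*

$$R_N(\varepsilon)<\varepsilon\ \text{ for }0<\varepsilon<\varepsilon_N^*,\qquad R_N(\varepsilon_N^*)=\varepsilon_N^*.$$

*For $N=3$, we have $\varepsilon_3^*=(\sqrt2-1)/2$, and $R_3$ is given by*

$$R_3\big(\tfrac32p-3p^2+p^3\big)=3p^2-2p^3,\qquad 0\le p\le1-1/\sqrt2.$$

*As $N\to\infty$, $\ \frac12-\varepsilon_N^*\sim1/\sqrt{2\pi N}$.*

**A barrier for all embeddings.** The prompt sketched in Section 4 can be built on any admissible instance.

**Theorem 5.2.** *Take any admissible sequence, with any balanced labels, and let $0<\varepsilon<\frac12$. There are predictions with class errors $\varepsilon+o(1)$ for which the following hold.*

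*(a) If $\varepsilon\ge\varepsilon_N^*$, every label model has error at least $\varepsilon-o(1)$.*

*(b) If $\varepsilon<\varepsilon_N^*$, Algorithm 1 has error at least $R_N(\varepsilon)-o(1)$. For $N=3$, so does every label model.*

**Attaining the barrier.** A *cluster embedding* splits each class into groups of $k$ samples and places the groups far apart, so that $\mathrm{NN}_j(x)$ is the cluster of $x$. This is possible even for $d=1$. Let $\mu$ denote the uniform measure on a class. Cluster embeddings are *$\eta$-mixing* if, in each class,

$$\Big|\mu(B_1\cap\dots\cap B_N)-\prod_j\mu(B_j)\Big|\le\eta$$

whenever each $B_j$ is a union of clusters of $E_j$. A sequence is *mixing* if this holds with $\eta\to0$.

**Theorem 5.3.** *Let $N\ge3$ and $0<\varepsilon\le\varepsilon_N^*$. On a mixing sequence, for all predictions with class errors at most $\varepsilon+o(1)$, Algorithm 1 has error at most $R_N(\varepsilon)+o(1)$ on each class.*

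*Moreover, if $k\to\infty$, $k/n\to0$ and $2k$ divides $n$, then independent uniformly random clusterings have $\eta\to0$ and $\omega\to0$ in probability. In particular, admissible mixing sequences exist.*

We draw three conclusions.

- **The radius is exact.** Among admissible embeddings and all label models, a non-vanishing improvement at error rate $\varepsilon\in(0,\frac12)$ can be guaranteed if and only if $\varepsilon<\varepsilon_N^*$. The errors may be placed with full knowledge of the embeddings.
- **Three embeddings are needed.** With two, no improvement can be guaranteed even for a 99% accurate prompt. With three, the minimax error is $R_3(\varepsilon)$ up to $\varepsilon_3^*$, and $\varepsilon$ beyond it.
- **Repetition removes the errors.** Below the radius, $t$ passes of Algorithm 1 on a mixing sequence leave error at most $R_N^{\circ t}(\varepsilon)+o(1)$, and $R_N^{\circ t}(\varepsilon)\to0$. The convergence is eventually doubly exponential: with $r=\lceil N/2\rceil$, (3) gives $R_N(\varepsilon)\sim\binom{2r-1}{r}(2\varepsilon/N)^r$ as $\varepsilon\to0$.

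## 6 Results

We now evaluate the formulas, compare them with the published algorithm, and examine the hypotheses. The numbers are asymptotic worst-case values. They do not predict the benchmark results of [1], which use $k=10$.

### 6.1 How large is the radius?

| Embeddings $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Radius $\varepsilon_N^*$ (%) | 0 | 0 | 20.7 | 27.8 | 29.3 | 32.7 | 33.2 |

| Prompt error (%) | 5 | 10 | 15 | 20 | 25 |
|---|---|---|---|---|---|
| Minimax error after patching, $N=3$ (%) | 0.38 | 1.76 | 4.95 | 14.1 | 25 |

### 6.2 Is the triplet label model minimax?

It is not. When the errors follow one embedding, the prompt and that embedding's vote are counted as two independent witnesses.

**Proposition 6.1.** *Let $N=3$ and $0<\varepsilon<\frac12$. On every admissible mixing sequence, there are predictions with class errors $\varepsilon+o(1)$ on which Embroid, as specified in [1, Algorithms 1 and 2], has error at least $\varepsilon/2-o(1)$.*

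On the same embeddings, Algorithm 1 guarantees $R_3(\varepsilon)\sim\frac43\varepsilon^2$ for every prompt.

### 6.3 Ablations

**One-bit votes.** The *pooled rule* outputs the sign of $\sum_j(\bar\lambda_j(x)-\tau)$, so it rounds only once.

**Proposition 6.2.** *Let $0<\varepsilon<\frac12$. On a mixing sequence, for all predictions with class errors at most $\varepsilon+o(1)$, the pooled rule has error at most*

$$\frac{\varepsilon(1-\varepsilon)}{\varepsilon(1-\varepsilon)+N^2(\frac12-\varepsilon)^2}+o(1).$$

*The main term is less than $\varepsilon$ exactly when $\varepsilon<\frac12-\frac1{2(N-1)}$.*

Pooling therefore reaches 25% with three embeddings, which no label model on the votes can do. At accuracy $\frac12+\gamma$, pooling needs at most about $1/(2\gamma)$ embeddings, whereas voting needs about $1/(2\pi\gamma^2)$.

**Overlap.** A weaker lower bound holds with no condition on $\omega$.

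**Proposition 6.3.** *Suppose $k\to\infty$, $k/n\to0$, and neighbors always share their label. For every $p\in(0,1)$, there are predictions with class errors $\frac12(1-(1-p)^N)+o(1)$ on which Algorithm 1 has error at least $F(p)-o(1)$.*

For $N\ge3$, this matches $R_N(\varepsilon)$ to leading order as $\varepsilon\to0$.

**Dimension.** Some bound on $d$ is needed for the barrier. Any regular graph is the neighbor graph of an embedding in $\mathbb R^n$. With a good expander on each class, one embedding would correct any fixed error rate below $\frac12$.

## 7 Conclusion

We determined how many arbitrarily placed errors one round of neighborhood votes is guaranteed to reduce. Among admissible embeddings the limit depends only on their number, and a majority of the votes attains it. We have not determined the exact radius for bounded $k$ or for heavily overlapping embeddings. For $N\ge4$, we also leave open whether another label model improves on the curve $R_N$ below the radius.

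## A Notation

| Symbol | Meaning |
|---|---|
| $\bar\lambda_j(x),\ \bar y_j(x)$ | Averages of $\lambda$ and $y$ over $\mathrm{NN}_j(x)$ |
| $\omega,\ \eta$ | Overlap and mixing parameters |
| $m(s)$ | Error probability of a majority with $s$ wrong votes |
| $F,\ H,\ c,\ R_N$ | Functions defined in Section 4 |
| $r$ | $\lceil N/2\rceil$ |

## B Background

We use four published results.

**(B1)** [15, Theorems 3 and 4]. Let $S$ be a sum of $N$ independent Bernoulli variables, and let $T\sim\mathrm{Bin}(N,\mathbb ES/N)$. Then $\mathbb Eg(S)\le\mathbb Eg(T)$ for convex $g$, and $\Pr(S>t)\le\Pr(T>t)$ for integers $t\ge\mathbb ES$.

**(B2)** [16]. In a set of size $n'$ with uniform measure $\mu$, let $I$ be a fixed subset and $B$ a uniformly random subset of given size. Then $\Pr(|\mu(I\cap B)-\mu(I)\mu(B)|>t)\le2e^{-2t^2n'}$.

**(B3)** (Besicovitch; see [18, Theorem 2.7]). Every finite family of closed balls in $\mathbb R^d$ has a subfamily that covers all the centers and covers no point more than $\beta=\beta(d)$ times.

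**(B4)** [17]. Let $d\ge2$, and take $q$ balls in $\mathbb R^d$ that cover no point more than $\ell$ times. Some sphere meets $O_d(\ell^{1/d}q^{1-1/d})$ of them and has at most $\frac{d+1}{d+2}q$ of the others on each side.

## C Proofs

### C.1 Proof of Proposition 5.1

For $N\le2$ we have $H(0)=m(1)\ge\frac12$, so $p_N=\varepsilon_N^*=0$. Now let $N\ge3$. Then $H$ increases strictly from $0$ to $1$.

**Location of $p_N$.** For even $N$, breaking ties by a coin is equivalent to discarding a random vote. So for either parity,

$$F(p)=\Pr(\mathrm{Bin}(2r-1,p)\ge r),\qquad F'(p)=r\tbinom{2r-1}{r}\big(p(1-p)\big)^{r-1}.$$

Put $H_0=\mathbb E\,m(b_2+\dots+b_N)$. Then $F=pH+(1-p)H_0$ and $F'=N(H-H_0)$, so

$$H=F+(1-p)F'/N.$$

At $p=\frac{N-1}{2N}$, Bernoulli's inequality gives

$$\frac{(1-p)F'(p)}N=\Big(1+\frac1N\Big)\Big(1-\frac1{N^2}\Big)^{r-1}\frac{F'(1/2)}{2N}\ge\frac{F'(1/2)}{2N}\ge\frac12-F(p).$$

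Thus $H(p)\ge\frac12$, and $p_N\le\frac{N-1}{2N}$.

Since $F'$ increases on $[0,\frac12]$,

$$(\tfrac12-p_N)F'(p_N)\le\tfrac12-\varepsilon_N^*=(1-p_N)F'(p_N)/N.$$

Hence $\frac12-p_N\le1/N$. It follows that $F'(p_N)\sim F'(\frac12)\sim\sqrt{2N/\pi}$, which gives the asymptotics.

**The function $c$.** For $W\in[0,1]$ and any $s,t$,

$$Ws\le tW+(s-t)_+.\tag{4}$$

Call $w:\{0,\dots,N\}\to[0,1]$ a *step rule at* $t\in\{1,\dots,N\}$ if it is $0$ below $t$ and $1$ above $t$. Then $W=w(s)$ gives equality in (4). The step rules form a continuous path from $0$ to $\mathbf 1\{s\ge1\}$, so one of them has $\mathbb E[Sw(S)]=Np/2$. Therefore

$$c(p)=\min\{\mathbb EW:\ 0\le W\le1,\ \mathbb E[WS]\ge Np/2\},\tag{5}$$

and every step rule with $\mathbb E[Sw(S)]=Np/2$ attains the minimum. Here $W$ may use extra randomness.

Continuity of $c$ is clear from (3). For monotonicity, let $p'<p$ and let $W=w(S)$ be optimal for $p$. Keep each success independently with probability $p'/p$, and let $S'$ count those kept. Then $W\mathbf 1\{S'>0\}$ is feasible for $p'$ and has strictly smaller mean. So $c(p')<c(p)$.

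The function $m$ is a step rule at $r$, so

$$rF(p)+\mathbb E(S-r)_+=\mathbb E[Sm(S)]=NpH(p).$$

At $p=p_N$ the right side is $Np/2$, so $c(p_N)=F(p_N)$. For $0<p<p_N$ it is less than $Np/2$, so $F(p)<c(p)$ by (3). These are the claims about $R_N$.

For $N=3$ we have $H(p)=1-(1-p)^2$. Hence $p_3=1-1/\sqrt2$ and $F(p_3)=(\sqrt2-1)/2$. For $0<p\le p_3$, the step rule at $1$ with

$$(1-p)^2(1-w(1))=\tfrac12\tag{6}$$

is optimal, and it gives $c(p)=\frac32p-3p^2+p^3$. ∎

### C.2 Proof of Theorem 5.2

We first cut each embedding into cells that contain most neighborhoods almost entirely.

**Lemma C.1.** *For any embedding in $\mathbb R^d$, any $2\le k\le n$ and any $L\ge1$, there is a partition of $\mathcal D$ into cells such that:*

1. *each cell has at most $Lk$ samples and is covered by at most $2\beta L$ neighborhoods;*
2. *among the $nk$ pairs $(x,x')$ with $x'\in\mathrm{NN}(x)$, a fraction $O_d(L^{-1/d})$ lie in different cells.*

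*Proof.* If $d=1$, use blocks of $\lfloor Lk\rfloor$ consecutive samples. The first claim follows from (B3) as below, or directly by a greedy cover after enlarging $\beta$. The second holds because neighbors are fewer than $k$ positions apart. Now let $d\ge2$.

Give each sample $x$ a closed ball, centered at $x$, whose samples are exactly $\mathrm{NN}(x)$. Apply (B3) to the balls containing a given point. At most $\beta$ balls are selected, and each holds $k$ samples. So no point lies in more than $\beta k$ balls. In particular, each sample belongs to at most $\beta k$ neighborhoods.

Apply (B4) recursively, deleting the samples whose balls meet the sphere, until every group has at most $Lk$ samples. Splitting a group of size $q>Lk$ deletes $O_d((k/q)^{1/d})$ samples per member. The sizes of the successive groups containing a given sample decrease geometrically. Summing, the number of deleted samples is $D=O_d(L^{-1/d})n$. Balls in different final groups are disjoint, so an undeleted neighbor of an undeleted sample lies in the same group.

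Call a sample *good* if it is undeleted and at least half its neighbors are undeleted. At most $(1+2\beta)D$ samples are not good. Let the good samples of each group form a cell, and make every other sample a singleton cell. A separated pair has an endpoint that is not good, so at most $(1+\beta)k(1+2\beta)D$ pairs are separated.

Finally, apply (B3) to the balls of a cell of good samples. Each selected ball holds at least $k/2$ members of a group of size at most $Lk$, and no member is counted more than $\beta$ times. So at most $2\beta L$ balls are selected. A singleton is covered by its own neighborhood. ∎

For an admissible sequence, let $L\to\infty$ so slowly that $L\omega\to0$ and $Lk/n\to0$. Apply the lemma to each embedding. All cells then have size $o(n)$. Moreover, for each $j$, the averages over $x$ of

$$u_j(x)=\frac{|\mathrm{NN}_j(x)\setminus\mathrm{cell}_j(x)|}{k},\qquad u_j'(x)=\sum_{i\ne j}\ \max_{U\text{ a cell of }E_i}\frac{|\mathrm{NN}_j(x)\cap U|}{k}\tag{7}$$

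tend to zero.

Next we describe errors through vote patterns. Let $\widehat Q$ be the law of $y(x)\cdot(\lambda(x),s_1(x),\dots,s_N(x))$ for uniform $x$. By oddness, the label model $A$ has error $\mathbb E_{z\sim\widehat Q}(1-A(z))/2$. The least error of any label model is therefore $\mathrm{opt}(\widehat Q)$, where

$$\mathrm{opt}(Q)=\tfrac12\sum_z\min\{Q(z),Q(-z)\}.$$

This functional is continuous and concave. It is unchanged when a coordinate of $z$ is negated.

For $w:\{0,\dots,N\}\to[0,1]$, let $Q_{p,w}$ be the law of $(\sigma,1-2b_1,\dots,1-2b_N)$, where $\sigma\in\{\pm1\}$ and $\Pr(\sigma=-1\mid b)=w(S)$. For $a\in\{0,1\}$, put $h_a=\mathbb E[w(S)\mid b_1=a]$.

**Lemma C.2.** *Suppose $0<p\le\frac12$, $h_1\ge\frac12$ and $\varepsilon=\mathbb Ew(S)<\frac12$. On every admissible sequence, there are predictions with class errors $\varepsilon+o(1)$ such that $\mathrm{opt}(\widehat Q)\ge\mathrm{opt}(Q_{p,w})-o(1)$ and Algorithm 1 has error at least $F(p)-o(1)$.*

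*Proof.* It suffices to meet the conclusions to within an arbitrary $\delta>0$, along a further subsequence of any given subsequence. Replacing $w$ by $(1-\delta')w+\delta'$ for small $\delta'$, we may therefore assume $h_1>\frac12$. Then $h_0<\frac12$, because $\varepsilon=ph_1+(1-p)h_0$. We may also assume that the empirical law of

$$v(x)=\big(y(x)\bar y_j(x)\big)_{j\le N}\in[-1,1]^N$$

converges weakly to some $\nu$.

Fix $\zeta\in(0,1)$. Give each cell of each embedding two independent marks, $b\sim\mathrm{Bernoulli}(p)$ and $\xi\sim\mathrm{Unif}[-1,1]$. Write $b_j(x),\xi_j(x)$ for the marks of the cell of $x$ in $E_j$, and let $S(x)=\sum_jb_j(x)$. Given the marks, draw the predictions $\lambda(x)\in\{\pm1\}$ independently, with means

$$(1-\zeta)\,y(x)\big(1-2w(S(x))\big)+\frac\zeta N\sum_j\xi_j(x).$$

The marks $\xi$ settle the vote in neighborhoods whose labels are evenly split.

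*Step 1: global averages.* Samples that share no cell have independent marks and predictions, and each sample shares a cell with $o(n)$ others. Hence any class average of bounded functions of a sample's marks and prediction has variance $o(1)$. In particular, in probability, both class errors tend to $(1-\zeta)\varepsilon+\zeta/2$, and $\tau\to0$.

*Step 2: the votes.* Put

$$G_j(x)=(1-\zeta)\,\bar y_j(x)\big(1-2h_{b_j(x)}\big)+\frac\zeta N\,\xi_j(x).$$

Condition on the marks of $E_j$. Then $\lambda(x')$ has mean

$$(1-\zeta)\,y(x')\big(1-2h_{b_j(x')}\big)+\frac\zeta N\,\xi_j(x').$$

So the conditional mean of $\bar\lambda_j(x)$ is within $2u_j(x)$ of $G_j(x)$. Predictions at distinct samples are conditionally independent unless the samples share a cell of another embedding. So the conditional variance of $\bar\lambda_j(x)$ is at most $1/k+u_j'(x)$.

By (7) and Step 1, $\bar\lambda_j(x)-\tau-G_j(x)\to0$ in probability for uniform $x$. Also $\Pr(|G_j(x)|\le t)\le Nt/\zeta$ for every $t>0$. Therefore the expected fraction of samples with $s_j(x)\ne\operatorname{sign}G_j(x)$ tends to zero.

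*Step 3: the patterns.* Since $y(x)\xi_j(x)$ is again uniform, the law of

$$y(x)\cdot\big(\lambda(x),\operatorname{sign}G_1(x),\dots,\operatorname{sign}G_N(x)\big)$$

depends on $x$ only through $v(x)$. Call it $Q^{\zeta,v}$. It is continuous in $v$. By Steps 1 and 2, $\widehat Q\to\int Q^{\zeta,v}\,d\nu(v)$ in probability.

Now let $\zeta\to0$. We have $\operatorname{sign}(1-2h_a)=1-2a$. So $Q^{\zeta,v}$ converges to the law obtained from $Q_{p,w}$ by multiplying vote $j$ by $\operatorname{sign}v_j$, or by an independent fair sign if $v_j=0$. By dominated convergence, $\int Q^{\zeta,v}d\nu$ converges to a mixture of copies of $Q_{p,w}$ with some votes negated.

By concavity, this mixture has $\mathrm{opt}$ at least $\mathrm{opt}(Q_{p,w})$. In each copy, the votes are wrong independently, with probabilities $p$ or $1-p\ge p$. So the majority has error at least $F(p)$. Taking $\zeta$ small and then $n$ large, some realization of $\lambda$ meets all the conclusions to within $\delta$. ∎

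*Proof of (a).* Take $w=m$, and take $p\in[p_N,\frac12)$ with $F(p)=\varepsilon$. Then $h_1=H(p)\ge\frac12$. A pattern $z$ with $\sigma=-1$ and $s$ wrong votes satisfies

$$Q_{p,m}(z)=m(s)\,p^s(1-p)^{N-s}\le m(s)\,p^{N-s}(1-p)^s=Q_{p,m}(-z),$$

because $m(s)=0$ unless $s\ge N/2$. Hence $\mathrm{opt}(Q_{p,m})=\Pr(\sigma=-1)=\varepsilon$, and Lemma C.2 applies.

*Proof of (b).* Take $p=c^{-1}(\varepsilon)<p_N$, and take a step rule $w$ with $\mathbb E[Sw(S)]=Np/2$. Then $h_1=\frac12$, and $\mathbb Ew(S)=\varepsilon$ by (5). Lemma C.2 gives the bound $F(p)=R_N(\varepsilon)$ for Algorithm 1.

For $N=3$, every pattern $z$ with two or three wrong votes has $Q_{p,w}(z)\le Q_{p,w}(-z)$. Such a pattern has positive mass only when $\sigma=-1$. With three wrong votes, the inequality reads $p^3\le(1-p)^3$. With two, by (6), it reads

$$p^2(1-p)\le p(1-p)^2(1-w(1))=p/2.$$

Both hold. So $\mathrm{opt}(Q_{p,w})=\Pr(S\ge2)=R_3(\varepsilon)$. ∎

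### C.3 Proof of Theorem 5.3

The first lemma shows that, in the relevant range, wrong votes do the most damage when spread evenly over the embeddings. The even case uses Hoeffding's exchange argument [15].

**Lemma C.3.** *Let $N\ge3$, and let $S$ be a sum of independent Bernoulli$(p_j)$ variables with $\sum_{j=1}^Np_j=N\bar p\le(N-1)/2$. Then $\mathbb E\,m(S)\le F(\bar p)$.*

*Proof.* For odd $N$ this is (B1) with $t=(N-1)/2$. So let $N=2r$.

Among the vectors $(p_j)$ with the given sum that maximize $\mathbb E\,m(S)$, take one minimizing $\sum p_j^2$. For a pair $i,j$, let $S'$ be the sum of the other variables. With $p_i+p_j$ fixed, $\mathbb E\,m(S)$ equals a constant plus

$$\tfrac12\,p_ip_j\big[\Pr(S'=r-2)-\Pr(S'=r)\big].$$

If $p_i\ne p_j$, then

$$\Pr(S'=r)>\Pr(S'=r-2),\tag{8}$$

since otherwise averaging $p_i$ and $p_j$ would contradict our choice. It follows that two unequal coordinates cannot both lie in $(0,1)$, as moving them apart would increase $\mathbb E\,m(S)$.

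So there are $u$ ones, $v$ coordinates equal to some $q\in(0,1)$, and the rest are zeros. If $v=0$, then $S=u<r$ and $\mathbb E\,m(S)=0$. If $v=N$, we are done. We rule out the other cases.

Suppose $u,v\ge1$. Put $a=r-u$, so that $0<vq<a$. For the pair $(1,q)$ we have $S'=u-1+\mathrm{Bin}(v-1,q)$, and (8) forces $v\ge a+2$. Since $q/(1-q)<a/(v-a)$,

$$\frac{\Pr(S'=r)}{\Pr(S'=r-2)}=\frac{(v-a)(v-a-1)}{a(a+1)}\Big(\frac q{1-q}\Big)^2<1.$$

This contradicts (8).

Suppose $u=0$ and $1\le v<N$. For the pair $(0,q)$ we have $S'=\mathrm{Bin}(v-1,q)$, and (8) forces $v\ge r+1$. Put $a=v-r+\frac12$ and $a'=r-\frac12$. Then $a\le a'$ and $q/(1-q)\le a'/a$, so

$$\frac{\Pr(S'=r)}{\Pr(S'=r-2)}=\frac{a^2-1/4}{a'^2-1/4}\Big(\frac q{1-q}\Big)^2\le\frac{1-1/(4a^2)}{1-1/(4a'^2)}\le1.$$

This again contradicts (8). ∎

**Lemma C.4.** *Let $S$ be a sum of $N\ge3$ independent Bernoulli variables. Suppose a random variable $W\in[0,1]$ has $\mathbb EW=\varepsilon\le\varepsilon_N^*$ and $\mathbb E[WS]\ge\frac12\mathbb ES$. Then $\mathbb E\,m(S)\le R_N(\varepsilon)$.*

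*Proof.* Put $\bar p=\mathbb ES/N$ and $T\sim\mathrm{Bin}(N,\bar p)$. By (4) and (B1), for every $t\in\{1,\dots,N\}$,

$$N\bar p/2\le t\varepsilon+\mathbb E(S-t)_+\le t\varepsilon+\mathbb E(T-t)_+.$$

Thus $c(\bar p)\le\varepsilon$. By Proposition 5.1, $\bar p\le c^{-1}(\varepsilon)\le p_N\le\frac{N-1}{2N}$. Lemma C.3 now gives $\mathbb E\,m(S)\le F(\bar p)\le R_N(\varepsilon)$. ∎

**The error bound.** Let $\varepsilon_n\to\varepsilon$ bound both class errors. Fix a class with label $y$ and error $\varepsilon_n-\Delta$, and take expectations over a uniform sample from it. The quantity $y\tau$ is the other class's error minus this one's, so $y\tau\le\Delta$. A cluster with error fraction $e$ has $y\bar\lambda_j=1-2e$. It therefore votes correctly unless $e\ge(1-\Delta)/2$.

Set $W=1$ on wrongly predicted samples, and $W=\Delta/(1-\varepsilon_n+\Delta)$ on the others. Then $\mathbb EW=\varepsilon_n$. On a cluster with $e\ge(1-\Delta)/2$, the mean of $1-W$ is

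$$\frac{(1-e)(1-\varepsilon_n)}{1-\varepsilon_n+\Delta}\le\frac{(1+\Delta)(1-\varepsilon_n)}{2(1-\varepsilon_n+\Delta)}\le\frac12.\tag{9}$$

Let $b_j=\mathbf 1\{s_j\ne y\}$ and $S=\sum_jb_j$. Each $b_j$ is constant on the clusters of $E_j$, so (9) gives $\mathbb E[WS]\ge\frac12\mathbb ES$. Algorithm 1 has error at most $\mathbb E\,m(S)$ on the class.

The laws of $(b,W)$ live on a compact space. In any subsequential limit the $b_j$ are independent, by mixing, and the hypotheses of Lemma C.4 hold. Hence $\limsup\mathbb E\,m(S)\le R_N(\varepsilon)$.

**Random clusterings.** Number the clusters in a class, and fix which numbers make up each $B_j$. There are $2^{Nn/(2k)}$ such choices. For each choice, the $B_j$ are independent uniformly random subsets of given sizes. Apply (B2) successively to $B_1\cap\dots\cap B_j$, with $t=\sqrt{N/k}$. The clusterings are then $Nt$-mixing, except with probability at most

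$$4N\cdot2^{Nn/(2k)}e^{-Nn/k}\to0.$$

For $i\ne j$, two independent uniform samples from a cluster of $E_j$ share a cluster of $E_i$ with probability at most $1/k+2k/n$. The largest atom of a distribution is at most the square root of its collision probability. By Jensen's inequality, $\mathbb E\omega\le N^2\sqrt{1/k+2k/n}\to0$. ∎

### C.4 Proof of Proposition 6.1

Let $\lambda$ be wrong exactly on a union $B_1$ of clusters of $E_1$, filling the same fraction $\varepsilon+o(1)$ of each class. Then $\tau=0$ and $s_1=\lambda$.

For $j=2,3$, the set $B_j=\{s_j\ne y\}$ satisfies, within each class,

$$\tfrac12\mu(B_j)\le\mu(B_1\cap B_j)\le\varepsilon\mu(B_j)+o(1).$$

So $\mu(B_j)=o(1)$. The pairwise moments therefore tend to $1$ within the pairs $\{\lambda,s_1\}$ and $\{s_2,s_3\}$, and to $a=1-2\varepsilon$ across them.

For each of the four sources, the three triplet estimates tend to $1$, $1$ and $a$. Their mean is $(2+a)/3<1$, so all four sources receive the same finite limiting weight. On all but $o(n)$ samples of $B_1$, the sources split two against two, and the sampled label is wrong with probability $\frac12+o(1)$. ∎

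### C.5 Proof of Proposition 6.2

Work within one class. For a function $f$ with values in $[0,1]$, let $f_j$ be its average over the clusters of $E_j$. Integrating the mixing condition over level sets gives $|\operatorname{Cov}(f_i,f_j)|\le\eta$ for $i\ne j$. So $V=\sum_j\operatorname{Var}f_j$ satisfies

$$V=\operatorname{Cov}\Big(f,\sum_jf_j\Big)\le\sqrt{\operatorname{Var}f\cdot(V+N^2\eta)},$$

and hence $V\le\operatorname{Var}f+N^2\eta$.

Take $W$ as in Section C.3. Let $Z$ be the indicator of $y\sum_j(\bar\lambda_j-\tau)\le0$, and let $\alpha=\mathbb EZ$, which bounds the error on the class. Applying (9) to the average of the $N$ local error fractions shows that $\sum_jW_j\ge N/2$ wherever $Z=1$. By Cauchy–Schwarz and the bound on $V$,

$$N\alpha(\tfrac12-\varepsilon_n)\le\sum_j\operatorname{Cov}(W_j,Z)=\sum_j\operatorname{Cov}(W_j,Z_j)\le\sqrt{\varepsilon(1-\varepsilon)\,\alpha(1-\alpha)}+o(1).$$

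Solving for $\alpha$ gives the bound. Its main term is less than $\varepsilon$ exactly when $1-\varepsilon<N(\frac12-\varepsilon)$. ∎

### C.6 Proof of Proposition 6.3

Take cells from Lemma C.1 with $L\to\infty$ and $Lk/n\to0$. Mark each cell independently with probability $p$. Make $\lambda$ wrong independently with probability $\frac12+\delta$ on samples lying in at least one marked cell, and correct elsewhere.

As in Step 1 of Lemma C.2, the class errors tend to $(\frac12+\delta)(1-(1-p)^N)$, the threshold $\tau$ tends to $0$, and the empirical law of $S(x)$ tends to $\mathrm{Bin}(N,p)$.

For all but $o(n)$ samples, all but $o(k)$ neighbors in $E_j$ lie in the sample's own cell. If that cell is marked, Chebyshev's inequality shows that vote $j$ is wrong with probability $1-o(1)$. The majority is monotone in the votes, so its error is at least $F(p)-o(1)$ with high probability. Fix such a realization, and let $\delta\to0$ slowly. ∎
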